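\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\LSI}{\mathrm{LSI}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title[A Logarithmic Sobolev Inequality under a Constraint]{A Logarithmic Sobolev Inequality for Interacting Compact Spins under a Constraint without Traps}
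\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider lattice spins with values in a compact manifold, conditioned to lie exactly on a regular level set of a smooth finite-range Hamiltonian. We show that a volume-independent logarithmic Sobolev inequality for the canonical ensemble, at temperatures near the matching one, implies such an inequality on the level set, provided that this set contains no traps, that is, no approximate local minima or maxima of the Hamiltonian. Neither convexity nor translation invariance is assumed. On an interval of energies without traps and with bounded specific heat, the converse holds as well. Under the hypotheses of the first result we also prove a central limit theorem for weighted sums. The condition on traps cannot be omitted. It holds at all non-extremal energy densities for the $O(N)$ models with $N\ge3$. For the XY model on a torus of side $L$, in contrast, the microcanonical spectral gap is at most $e^{-cL}$ at every nonzero, non-extremal energy density, however high the temperature.
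\end{abstract}

\maketitle

\section{Introduction and Statement of Main Results}

A probability measure $\pi$ on a Riemannian manifold satisfies the logarithmic Sobolev inequality $\LSI(K)$ if for all smooth $F$
\begin{equation}\label{LSI}
\Ent_\pi(F^2):=\int F^2\log\frac{F^2}{\int F^2d\pi}\,d\pi\le K\int|\nabla F|^2d\pi .
\end{equation}
For independent random variables the constant does not grow with their number, and the same is true for many Gibbs measures away from phase transitions. Such an inequality controls the fluctuations of all Lipschitz functions at once, as well as the speed at which the associated diffusion reaches equilibrium.

In this paper we ask whether \eqref{LSI} survives conditioning on a constraint
\begin{equation}\label{constraint}
\sum_jV_j(X)=an .
\end{equation}
Cromwell and Venker \cite{CV} proved a central limit theorem (CLT) under \eqref{constraint} for real variables which are independent before conditioning, with $V_j$ depending on $X_j$ alone. Their surfaces need not be convex and may fall into many pieces, and they handle them by expressing the microcanonical ensemble through the canonical one. This suggests two questions. Can the two ensembles still be compared when the energy contains interactions? And when is a non-convex energy surface as well connected, in the sense of \eqref{LSI}, as the canonical ensemble? We address both for compact spins with finite-range interactions.

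To describe the model, fix a compact connected Riemannian manifold $M$ without boundary and of positive dimension. Let $\Lambda$ be a set of $n$ sites, either a subset of $\Z^d$ or a torus $(\Z/L\Z)^d$. We give $\Omega:=M^\Lambda$ the product metric and write $dx$ for its volume. A family $(g_j)_{j\in\Lambda}$ of smooth functions on $\Omega$ is called \emph{local} if $g_j$ depends only on the spins within distance $R$ of $j$ and $\|g_j\|_{C^k}\le K_k$ for all $k\geq0$, where $R$ and the $K_k$ are independent of $j$ and $n$. The sum of a local family is called \emph{extensive}. Given $U=\sum_jU_j$, $V=\sum_jV_j$ and $a$ with $\min V<an<\max V$, let
\[
S=S_{a,V}:=\{x\in\Omega:V(x)=an\}.
\]
All these data may change with $n$. We call $an$ a \emph{regular level} if $\nabla V\ne0$ on $S$, which by Sard's theorem is the case for almost every $a$. The \emph{microcanonical measure} at a regular level and the \emph{canonical measure} at inverse temperature $b\in\R$ are
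\[
dP_n:=\frac1{Z_n}\frac{e^{-U}}{|\nabla V|}\,d\mathcal H,\qquad dP_{n,b}:=\frac1{Z_{n,b}}e^{-U-bV}dx,
\]
where $\mathcal H$ is the surface measure on $S$. Thus $P_n$ is $P_{n,b}$ conditioned on \eqref{constraint}, for any $b$. The factors $e^{-U_j}$ correspond to the weights $f_j$ of \cite{CV}. We write $\E_n,\Var_n$ and $\E_{n,b},\Var_{n,b},\Cov_{n,b}$ for the moments of these measures, and $\beta$ for the unique real number with $\E_{n,\beta}V=an$. For $P_n$, the right-hand side of \eqref{LSI} is formed with the tangential gradient,
\[
\cE(F):=\E_n|\nabla_SF|^2 .
\]

Our first set of assumptions concerns the geometry of $S$. We write $B:=\nabla^2V$ for the Riemannian Hessian, and $B=B_+-B_-$ for its decomposition into positive and negative parts. The constants $\delta\in(0,1]$ and $K$ below are independent of $n$.

\medskip
\noindent\textbf{Assumptions 1} (Geometric Assumptions)
\begin{enumerate}[label=\textbf{1.\arabic*},ref=1.\arabic*]
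\item\label{ass:local}\textbf{(Locality)} The families $(U_j)$ and $(V_j)$ are local.
\item\label{ass:trap}\textbf{(No traps)} The surface $S$ contains no \emph{trap}, that is, no point $x$ with
\[
|\nabla V(x)|^2\le\delta n\quad\text{and}\quad\min\big(\tr B_+(x),\tr B_-(x)\big)<\delta n .
\]
\end{enumerate}

\noindent The second assumption is the property that we wish to transfer.

\medskip
\noindent\textbf{Assumption 2} (Canonical Inequality) We have $|\beta|\le K$, and $P_{n,b}$ satisfies $\LSI(K)$ whenever $|b-\beta|\le\delta$.

\begin{remark}\leavevmode
\begin{enumerate}
\item A trap satisfies the first and second order conditions for a local minimum or maximum of $V$, up to a small error per site. Assumption \ref{ass:trap} allows degenerate saddle points arbitrarily close to $S$, so it does not bound the curvature of $S$.
\item Assumption 2 follows from the Dobrushin--Shlosman mixing condition near $\beta$, see \cite{SZ}. Nothing is assumed at other temperatures, where there may be phase transitions.
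\item Compactness of $M$ is used in the proofs. The real-valued variables of \cite{CV} are not covered.
\end{enumerate}
\end{remark}

Our main result is the following.

\begin{thm}\label{T1}
Let Assumptions 1 and 2 hold and let $an$ be a regular level. Then $P_n$ satisfies $\LSI(C)$ for all $n\ge n_0$. Here $C$ and $n_0$ depend only on $M$, $d$ and the constants in the assumptions.
\end{thm}

Assumption 2 implies a bounded specific heat, $\Var_{n,b}V\le Cn$. Given such a bound, the implication can be reversed.

\begin{thm}\label{T2}
Let Assumption \ref{ass:local} hold, let $|\beta|\le K$, and let $\{|V-an|\le\delta n\}$ contain no trap. Suppose that $\Var_{n,b}V\le Kn$ for $|b-\beta|\le\delta$, and that the microcanonical measure at every regular level $a'n$ with $|a'-a|\le\delta$ satisfies $\LSI(K)$. Then Assumption 2 holds for all large $n$, with other constants independent of $n$.
\end{thm}

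The next theorem is the analogue of the CLT of \cite{CV} for interacting spins.

\begin{thm}\label{T3}
Let the hypotheses of Theorem \ref{T1} hold. Let $(g_j)$ be a local family and let $\lambda\in\R^\Lambda$ satisfy $\|\lambda\|_{\max}\to0$ and $\sup_n\|\lambda\|_2<\infty$. Put
\[
A:=\sum_j\lambda_j(g_j-\E_{n,\beta}g_j),\qquad\sigma_n^2:=\Var_{n,\beta}A-\frac{\Cov_{n,\beta}(A,V)^2}{\Var_{n,\beta}V}.
\]
If $\liminf\sigma_n>0$, then the law of $A/\sigma_n$ under $P_n$ converges to $\mathcal N(0,1)$ as $n\to\infty$.
\end{thm}

Finally we determine the role of traps in the classical $O(N)$ models. The outcome is different for the XY model, $N=2$, and the Heisenberg model, $N=3$.

\begin{thm}\label{T4}
Let $\Lambda=(\Z/L\Z)^d$, $M=\mathbb S^{N-1}$, $U=0$ and $V(x)=-\sum\langle x_i,x_j\rangle$, the sum running over the $dn$ nearest-neighbor edges. Fix $0<a_0<a_1<d$, let $L$ be large and let $an$ be a regular level with $|a|\le a_1$. The following hold with constants independent of $L$.
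\begin{enumerate}
\item If $N\ge3$, then Assumptions 1 hold. In particular $P_n$ satisfies $\LSI(C)$ if $d=1$, and also for every $d$ if $a_1=a_1(N,d)$ is small enough.
\item If $N=2$ and $|a|\ge a_0$, there is a nonconstant smooth $F$ on $S$ with $\cE(F)\le e^{-cL}\Var_nF$. This is so although Assumption 2 holds if $d=1$ or if $a_1$ is small enough.
\end{enumerate}
\end{thm}

\begin{remark}\leavevmode
\begin{enumerate}
\item By standard arguments \cite[Chapter 5]{BGL}, the conclusion of Theorem \ref{T1} implies that $S$ is connected, that its spectral gap is at least $2/C$, and that $P_n(F\ge\E_nF+t)\le e^{-t^2/C}$ for every $1$-Lipschitz $F$ and $t>0$. Along the diffusion on $S$ with Dirichlet form $\cE$, relative entropy decays at least like $e^{-4t/C}$.
\item Theorem \ref{T4}(2) shows that Assumption \ref{ass:trap} cannot be dropped from Theorem \ref{T1}. We do not claim that it is necessary in every model.
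\end{enumerate}
\end{remark}

\begin{example}[Fixed magnetization]
The interaction may also sit in the weight. Let $M=\mathbb S^{N-1}$ with $N\ge2$, let $U$ be extensive, and let $V_j=\langle y,x_j\rangle$ for a unit vector $y$. Then $|\nabla V|^2=\sum_j(1-V_j^2)$, and $B$ is block diagonal with blocks $-V_j\,\mathrm{Id}$. On $S$ we find
\[
\tr B_\pm=\frac{N-1}2\Big(\sum_j|V_j|\mp an\Big)\ge\frac{N-1}2\big(n-|\nabla V|^2-|a|n\big).
\]
Hence there are no traps as long as $|a|$ stays away from $1$, and Theorems \ref{T1} and \ref{T3} apply at regular levels whenever Assumption 2 holds.
\end{example}

\subsection*{Related results}
Logarithmic Sobolev inequalities under a \emph{linear} constraint have a long history. For lattice gases with a fixed particle number they were derived from mixing conditions in \cite{Yau,CMR}, and for real spins with a fixed mean see \cite{LPY,GOVW}. These works treat nearest-neighbor conservative dynamics, which we do not consider. Barthe and Milman \cite{BM} transfer inequalities from a product measure to a hyperplane by thickening the hyperplane, and Section \ref{sec:rep} is a curved version of that idea.

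The results on \emph{nonlinear} constraints known to us use convexity or separability. Kolesnikov and Milman \cite{KM} transfer the spectral gap from a log-concave measure to a convex sublevel set and treat generalized Orlicz balls. For convex bodies in general the Kannan--Lov\'asz--Simonovits conjecture has recently been proved, see \cite{BK} and the concurrent works cited there. Spectral gaps on particular separable energy surfaces appear in \cite{OS} and \cite{AS}. We are not aware of an earlier volume-independent inequality on the exact energy surfaces of general non-convex finite-range Hamiltonians. In the opposite direction, Theorem \ref{T2} is related to Leli\`evre's two-scale criterion \cite{Lel}, which assumes an inequality on all level sets and one for the law of the level.

The variance in Theorem \ref{T3} is that of Lebowitz, Percus and Verlet \cite{LPV}, studied rigorously in \cite{CO} and obtained for independent variables in \cite{CV}. Passing from an integral to a local limit theorem for Gibbs fields goes back to \cite{DT}.

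The proofs borrow several further ideas. The local inverse temperature $\hat\beta$ below is due to Rugh \cite{Rugh}. Inequality \eqref{lyap} is a form of the Lyapunov method \cite{BBCG}, and Lemma \ref{lem:temp} is in the spirit of the one-block estimate of \cite{GPV}. We use Brendle's inequality for submanifolds \cite{Brendle}. Theorem \ref{T4}(1) localizes the second variation argument of \cite{MTG}. The traps in Theorem \ref{T4}(2) are the twisted states known from coupled oscillators \cite{WSG}, and we estimate their exit probability with the Brunn--Minkowski argument of \cite{ABV}.

\medskip
The paper is organized as follows. Section \ref{sec:rep} represents $P_{n,b}$ near $S$ in terms of $P_n$. This compares the ensembles on the part of $S$ where $|\nabla V|$ is large and $\hat\beta$ is close to $\beta$. Section \ref{sec:aux} shows that concentrating on the rest of $S$ costs a Dirichlet energy of order at least $n$, and collects some general tools. The theorems are proved in Section \ref{sec:main}.

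\section{A Representation Formula for $P_{n,b}$}\label{sec:rep}

In this section and the next, Assumptions 1 hold, $|\beta|\le K$, the level $an$ is regular and $n$ is large. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. We set
\[
G:=|\nabla V|^2,\qquad\bar V:=\frac{V-an}{\sqrt n},\qquad\Psi(b):=\log\int_\Omega e^{-U-b(V-an)}dx,
\]
so that $\Psi'(\beta)=0$ and $\Psi''(b)=\Var_{n,b}V$. By $\dv$ we always mean the divergence with respect to $e^{-U}dx$. The operator $\cL_bF:=\dv\nabla F-b\langle\nabla V,\nabla F\rangle$ is symmetric for $P_{n,b}$.

A vector field $u=(u_j)$ is called local if its components satisfy the conditions imposed on a local family. Gradients of extensive functions are local, while divergences and inner products of local fields are extensive. Extensive functions are $O(n)$. For a local field, $\nabla u$ is a banded matrix with bounded entries, so
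\begin{equation}\label{local}
|u|\le C\sqrt n,\qquad\|\nabla u\|_{\mathrm{op}}\le C .
\end{equation}
In particular $G\le Cn$ and $\|B\|_{\mathrm{op}}\le C$. We first record that $V$ is not degenerate. Proofs are given at the end of the section.

\begin{lemma}\label{lem:var}
There is $c_0>0$ such that for $|b|\le K+1$
\[
P_{n,b}(G\le c_0n)\le e^{-cn},\qquad\E_{n,b}(\cL_bV)^2\le Cn,\qquad\Var_{n,b}V\ge cn .
\]
Consequently $\Psi(b)-\Psi(\beta)\ge cn(b-\beta)^2$ for $|b-\beta|\le1$.
\end{lemma}

We now fix $0<\e\le c_0/3$, small enough for Lemma \ref{lem:hardy} below, whose proof is independent of the rest of this section. On $\{G>0\}$ define
\[
\hat\beta:=\dv\frac{\nabla V}G=\beta+\frac{\cL_\beta V}G-\frac{\langle\nabla V,\nabla G\rangle}{G^2},\qquad\xi:=\sqrt n(\hat\beta-\beta).
\]
Since $G$ and the two numerators on the right are extensive, we have on $\{G\ge\e n/2\}$
\begin{equation}\label{xi}
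|\hat\beta|\le C,\qquad|\nabla\xi|\le C,\qquad|\xi|\le C\,\frac{1+|\cL_\beta V|}{\sqrt n}.
\end{equation}
Let $\Phi_t$ be the flow of $\sqrt n\,\nabla V/G$, and put
\[
S_\e:=S\cap\{G>\e n\},\qquad\Gamma_T:=S\cap\{G\ge2\e n,\ |\xi|\le T\},\qquad q(b):=\sqrt n\,Z_ne^{-\Psi(b)}.
\]

\begin{prop}\label{prop:rep}
For $\tau>0$ and $n\ge n_0(\tau)$ the following hold, with constants independent of $\tau$.
\begin{enumerate}
\item The map $(x,t)\mapsto\Phi_tx$ is a diffeomorphism of $S_\e\times[-\tau,\tau]$ onto its image, and $\bar V(\Phi_tx)=t$. For the product metric on $S\times\R$, its differential and that of its inverse are bounded by $C$. Moreover $|\xi(\Phi_tx)-\xi(x)|\le C|t|$.
\item In these coordinates, for $b=\beta+k/\sqrt n$ with $k\in\R$,
\begin{equation}\label{rep}
dP_{n,b}=q(b)\exp\Big(\int_0^t\big(\xi(\Phi_sx)-k\big)ds\Big)\,dP_n(x)\,dt .
\end{equation}
\item The image contains $\{|\bar V|\le\tau,\ G\ge\frac32\e n\}$. If $T\ge C\tau$, the part of $\{|\bar V|\le\tau\}$ outside the image of $\Gamma_T\times[-\tau,\tau]$ has $P_{n,\beta}$-measure at most $CT^{-2}+e^{-cn}$.
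\end{enumerate}
\end{prop}

\begin{remark}
The density in \eqref{rep} is comparable to a constant only where $\xi-k$ is bounded. We will therefore cut $S$ according to the value of $\xi$ and compare each piece with the canonical measure at its own temperature.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Pick $x\in S$. By Assumption \ref{ass:trap}, either $G(x)>\delta n$ or $\|B(x)\|_{\mathrm{HS}}^2\ge(\tr B_+(x))^2/(n\dim M)\ge cn$. In both cases there are $cn$ sites $j$ for which $\nabla_jV$ or its derivative has norm at least $c$ at $x$. Since the higher derivatives are bounded, Taylor's formula gives $\sup|\nabla_jV|\ge c_1>0$ for these $j$.

Keep a fixed proportion of these sites, so that the corresponding $\nabla_jV$ depend on disjoint sets of spins. Each such set has bounded size, and its conditional density given all other spins is bounded below. Hence $|\nabla_jV|\ge c_1/2$ has conditional probability at least $c$, and comparison with a binomial variable gives the first bound. Integration by parts yields $\E_{n,b}(\cL_bV)^2=-\E_{n,b}\langle\nabla V,\nabla\cL_bV\rangle\le Cn$, and then
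\[
cn\le\E_{n,b}G=-\Cov_{n,b}(V,\cL_bV)\le C\sqrt{n\Var_{n,b}V}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
On $\{G\ge\e n/2\}$ the field $\sqrt n\,\nabla V/G$ has length between $c$ and $C$, and its derivative has operator norm at most $C/\sqrt n$. Along the flow, $\bar V$ increases at unit speed and $G$ changes at speed at most $C\sqrt n$. For $n\ge n_0(\tau)$, trajectories from $S_\e$ therefore stay in $\{G\ge\e n/2\}$ for $|t|\le\tau$, and $D\Phi_t$ changes lengths by a factor at most $e^{C\tau/\sqrt n}\le2$. It maps $T_xS$ onto the tangent space of a level set, which is orthogonal to the flow. The map is injective because $t$ is determined by $\bar V$. Together with \eqref{xi} this proves (1).

By the co-area formula, the pullback of $e^{-U}dx$ at $t=0$ is $\sqrt n\,Z_n\,dP_n\,dt$. At time $t$, Liouville's formula multiplies it by $\exp(\sqrt n\int_0^t\hat\beta(\Phi_sx)ds)$. The density of $P_{n,b}$ with respect to $e^{-U}dx$ is $\exp(-\Psi(b)-bt\sqrt n)$, which proves (2).

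For (3), flow a point $y$ with $|\bar V(y)|\le\tau$ back to $S$. If $G(y)\ge\frac32\e n$, it arrives in $S_\e$. If $G(y)>3\e n$ and $|\xi(y)|\le T/2$, it arrives in $\Gamma_T$. By Lemma \ref{lem:var}, \eqref{xi} and Chebyshev's inequality, the last two conditions fail with probability at most $e^{-cn}+CT^{-2}$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

We write $\|F\|_*^2:=\cE(F)+\E_nF^2$. Let $w$ be a smooth vector field with $\langle w,\nabla V\rangle=0$ in a neighborhood of $S$. Then $\int\varphi(V)\dv w\,e^{-U}dx=0$ for every smooth $\varphi$ supported near $an$, so the co-area formula gives $\E_n\dv w=0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\chi|\le C$. Applying this identity to $\chi^2F^2w$ gives
\begin{equation}\label{lyap}
\E_n\big(\chi^2F^2(\dv w-|w|^2)\big)\le\cE(\chi F)\le C\|F\|_*^2 .
\end{equation}
We first use \eqref{lyap} near the critical points of $V$, where it yields a Hardy inequality.

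\begin{lemma}\label{lem:hardy}
If $\e$ is small enough, then $\E_n\big(F^2\,\frac{n^2}G\,\one_{\{G\le2\e n\}}\big)\le C\|F\|_*^2$ for all smooth $F$.
\end{lemma}

\begin{proof}
Fix a compact interval containing the spectra of all the matrices $B(x)$. Approximating a steep continuous ramp by Bernstein polynomials, we find a polynomial $p$ which on this interval satisfies
\[
0\le p(s)\le1,\qquad s\,p(s)\le\min(s,0)+\frac{\delta}{2\dim M}.
\]
Put
\[
u:=p(B)\nabla V,\qquad\theta:=\frac{\langle u,\nabla V\rangle}G\in[0,1],\qquad w:=u-\theta\nabla V .
\]
Then $\langle w,\nabla V\rangle=0$ and $|w|^2\le G$. The matrix $p(B)$ is banded, and its entries depend on nearby spins only and have bounded derivatives. So its divergence has norm $O(\sqrt n)$, and its derivative in the direction $\nabla V$ has operator norm $O(1)$. It follows that
\[
\dv u=\tr(p(B)B)+O(\sqrt{nG}),\quad\dv\nabla V=\tr B+O(\sqrt{nG}),\quad\langle\nabla V,\nabla\theta\rangle=O(1).
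\]
Also $\langle w,\nabla G\rangle=2\langle w,B\nabla V\rangle=O(G)$. Hence
\[
G\dv\frac wG\le-(1-\theta)\tr B_--\theta\tr B_++\frac{\delta n}2+C(1+\sqrt{nG}),
\]
with $C$ independent of $\e$. For small $\e$, Assumption \ref{ass:trap} shows that the right-hand side is at most $-\delta n/4$ on $S\cap\{G\le3\e n\}$. There the field $\tilde w:=-\delta n\,w/(8G)$ satisfies
\[
\dv\tilde w-|\tilde w|^2\ge\frac{\delta^2n^2}{64\,G}.
\]
Now use \eqref{lyap} with a function $\chi$ of $G/n$ which is $1$ for $G\le2\e n$ and $0$ for $G\ge3\e n$.
\end{proof}

As a first consequence we can estimate the normalizing factor in \eqref{rep}.

\begin{lemma}\label{lem:q}
We have $q(\beta)\le C$. If $\Var_{n,\beta}V\le Cn$, then also $q(\beta)\ge c$, and $P_n(\Gamma_T)\ge c$ for some $T$ independent of $n$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:hardy} with $F=1$ gives $P_n(S_\e)\ge1/2$. Since $\int_{-1}^1e^{t\xi}dt\ge2$, integrating \eqref{rep} with $k=0$ over $S_\e\times[-1,1]$ shows $q(\beta)\le C$. Under the variance bound, Proposition \ref{prop:rep}(3) provides fixed $\tau$ and $T$ for which the image of $\Gamma_T\times[-\tau,\tau]$ has $P_{n,\beta}$-measure at least $1/2$. Then \eqref{rep} gives $q(\beta)P_n(\Gamma_T)\ge c$.
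\end{proof}

We next treat the part of $S$ on which $\hat\beta$ is far from $\beta$. No mixing is assumed at these temperatures, and we use the geometry of $\Z^d$ instead. Given a large integer $\ell$, cut each coordinate axis into intervals of length $\ell$, or in the case of the torus into arcs of lengths between $\ell$ and $2\ell$. Shift the cuts uniformly at random. The \emph{corridor} $\cC\subset\Lambda$ consists of the sites having a coordinate among the first $2R$ points of its interval. Then
\begin{equation}\label{corridor}
\text{each site belongs to $\cC$ with probability at most }2Rd/\ell .
\end{equation}
The remaining sites form \emph{blocks} $D$ of side at most $2\ell$, at mutual distance greater than $2R$. Under $P_{n,b}$ the blocks are independent given $x_\cC$.

\begin{lemma}\label{lem:block}
Fix $\ell$ and a bounded interval $I$. There are smooth convex functions $\Psi_x$ on $\R$, indexed by $x\in\Omega$, with $|\Psi_x-\Psi|\le Cn/\ell$ on $[\beta-1,\beta+1]$, where $C$ is independent of $\ell$, and with the following property. For every $b\in I$ there is a local vector field $u$, with bounds uniform in $b$, such that
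\[
\dv u-b\langle u,\nabla V\rangle=V-an+\Psi_x'(b)\quad\text{at every }x\in\Omega .
\]
\end{lemma}

\begin{proof}
By \eqref{corridor} we can fix a corridor with $|\cC|\le2Rdn/\ell$. Define $\Psi_x$ like $\Psi$, but integrating only over the spins outside $\cC$ and keeping $x_\cC$ fixed. For $|b-\beta|\le1$, changing $x_\cC$ changes $U+bV$ by at most $C|\cC|$, which gives the bound on $\Psi_x-\Psi$. Moreover $\Psi_x'(b)=an-\E_{n,b}(V\mid x_\cC)$.

Let $V_D$ be the sum of those $V_j$ which involve a spin of the block $D$. On the compact connected manifold $M^D$, with the other spins as parameters, solve
\[
\Delta_D\phi_D-\langle\nabla_D(U+bV),\nabla_D\phi_D\rangle=V_D-\E_{n,b}(V_D\mid x_\cC),\qquad\E_{n,b}(\phi_D\mid x_\cC)=0 .
\]
The dimension of $M^D$, the $C^k$ norms of the data and the inverse spectral gap of this operator are bounded in terms of $\ell$ and $I$. By elliptic regularity, applied also to the equation differentiated in the parameters, all derivatives of $\phi_D$ are bounded in terms of $\ell$ and $I$. Furthermore $\phi_D$ depends only on the spins within distance $2R$ of $D$. So $u:=\sum_D\nabla_D\phi_D$ is local, and summing the equations gives $\dv u-b\langle u,\nabla V\rangle=V-\E_{n,b}(V\mid x_\cC)$.
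\end{proof}

\begin{lemma}\label{lem:temp}
For all smooth $F$ we have $n\,\E_n\big(F^2\one_{\{G\ge2\e n,\ |\hat\beta-\beta|\ge\delta/4\}}\big)\le C\|F\|_*^2$.
\end{lemma}

\begin{proof}
Put $h:=\delta/4$. By \eqref{xi}, a fixed bounded interval $I$ contains the values of $\hat\beta$ on $S_\e$. For $b\ge\beta+h$, convexity and Lemma \ref{lem:var} give
\[
\Psi_x'(b)\ge\frac{\Psi_x(\beta+h)-\Psi_x(\beta)}h\ge chn-\frac{Cn}{\ell h}\ge c'n,
\]
once $\ell$ is fixed large enough. In the same way $\Psi_x'(b)\le-c'n$ for $b\le\beta-h$.

Given $b\in I$ with $|b-\beta|\ge h$, take $u$ from Lemma \ref{lem:block} and let $w:=u-\langle u,\nabla V\rangle\nabla V/G$. By \eqref{local}, on $S_\e$ we have $|w|^2\le Cn$ and
\[
\dv w=\dv u-\hat\beta\langle u,\nabla V\rangle+O(1)=\Psi_x'(b)+O\big(n|\hat\beta-b|+1\big).
\]
So there are small $r,s>0$, independent of $b$ and $n$, such that one of the fields $\tilde w=\pm sw$ satisfies $\dv\tilde w-|\tilde w|^2\ge cn$ on $S_\e\cap\{|\hat\beta-b|<2r\}$. Apply \eqref{lyap} with a function $\chi$ of $G/n$ and $\hat\beta$ which is supported in this set and equals $1$ on $\{G\ge2\e n,\ |\hat\beta-b|\le r\}$. A bounded number of the latter sets covers the event in the statement.
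\end{proof}

The following facts about entropy are standard. The definition of $\Ent$ in \eqref{LSI} is used here for measures of any total mass.

\begin{lemma}\label{lem:ent}
Let $\pi$ be a measure on a Riemannian manifold.
\begin{enumerate}
\item Suppose that $\Ent_\pi(\phi^2)\le\int(K|\nabla\phi|^2+W\phi^2)d\pi$ for all smooth $\phi$. If $\pi'=e^{-\psi}\pi$ with $\psi$ smooth near the support of $F$, then
\[
\Ent_{\pi'}(F^2)\le\int\Big(2K|\nabla F|^2+(W+\psi+K|\nabla\psi|^2)F^2\Big)d\pi'.
\]
\item If $\sum_k\chi_k^2=1$ and at most three $\chi_k$ are nonzero at any point, then
\begin{align*}
\Ent_\pi(F^2)&\le\sum_k\Ent_\pi(\chi_k^2F^2)+\log3\int F^2d\pi,\\
\sum_k|\nabla(\chi_kF)|^2&=|\nabla F|^2+F^2\sum_k|\nabla\chi_k|^2 .
\end{align*}
\item Let $\pi$ be a probability measure with $\Ent_\pi(F^2)\le K\int(|\nabla F|^2+F^2)d\pi$ for all smooth $F$. There is $c_1=c_1(K)>0$ with the following property. If $\int|\nabla g|^2d\pi\ge c_2>0$ for every smooth $g$ with
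\begin{equation}\label{twovalued}
|g|\le1,\qquad\pi(g=1)\ge c_1,\qquad\pi(g=-1)\ge c_1,
\end{equation}
then $\pi$ satisfies $\LSI(C)$ with $C=C(K,c_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) take $\phi=Fe^{-\psi/2}$. For (2), normalize $\int F^2d\pi=1$, and use $-\sum_k\chi_k^2\log\chi_k^2\le\log3$ and $\int\chi_k^2F^2d\pi\le1$. The identity follows from $\sum_k\chi_k\nabla\chi_k=0$.

For (3), let $F$ have mean $0$, variance $1$ and $\int|\nabla F|^2d\pi\le1$. Then $\int F^2\log F^2d\pi\le2K$, so $\int_{\{|F|>t\}}F^2d\pi\le1/2$ for some $t=t(K)$. Hence $\int|F|d\pi\ge1/(2t)$, and the positive and negative parts of $F$ both have mean at least $1/(4t)$. By the Paley--Zygmund inequality, $\pi(\pm F\ge1/(8t))\ge1/(64t^2)=:c_1$. A smooth truncation of $8tF$ satisfies \eqref{twovalued}, so $\int|\nabla F|^2d\pi\ge c(K,c_2)$. This is a Poincar\'e inequality, and Rothaus' lemma \cite[Proposition 5.1.3]{BGL} removes the term $\int F^2d\pi$.
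\end{proof}

On the sets treated in Lemmas \ref{lem:hardy} and \ref{lem:temp}, a rough inequality will be enough.

\begin{lemma}\label{lem:rough}
For all smooth $F$ we have $\Ent_{P_n}(F^2)\le8\cE(F)+C\,\E_n(F^2n^2/G)$.
\end{lemma}

\begin{proof}
Brendle \cite[Theorem 1]{Brendle} proved that on a compact $k$-dimensional submanifold of Euclidean space without boundary, with mean curvature vector $\mathbf H$, every smooth $f>0$ with $\int f=1$ satisfies
\[
\int f\Big(\log f+k+\frac k2\log4\pi\Big)\le\int\frac{|\nabla f|^2}f+\int f|\mathbf H|^2 .
\]
By approximation, the surface measure thus satisfies the hypothesis of Lemma \ref{lem:ent}(1) with $K=4$ and $W=|\mathbf H|^2$.

Embed $M$ isometrically in a Euclidean space, and $S\subset M^\Lambda$ in the product of $n$ copies. The component of $\mathbf H$ normal to $\Omega$ is $O(\sqrt n)$. The component tangent to $\Omega$ has length $|\tr(B|_{TS})|/\sqrt G\le Cn/\sqrt G$. We have $P_n=e^{-\psi}\mathcal H$ with $\psi=U+\frac12\log G+\log Z_n$. Here $|\nabla\psi|^2\le C(n+1/G)$, and $\psi\le Cn$ because $q(\beta)\le C$ and $\Psi(\beta)\le Cn$. Since $G\le Cn$, each of $|\mathbf H|^2$, $\psi$ and $|\nabla\psi|^2$ is at most $Cn^2/G$.
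\end{proof}

The last lemma is a CLT for the canonical measure, needed only for Theorem \ref{T3}. Recall that $\LSI(K)$ implies the Poincar\'e inequality $\Var F\le\frac K2\int|\nabla F|^2$.

\begin{lemma}\label{lem:clt}
Let Assumption 2 hold. Let $Y=\sum_jY_j$ be centered under $P_{n,\beta}$, where $Y_j$ is smooth, depends on the spins within bounded distance of $j$, and satisfies $\|Y_j\|_{C^1}\le\alpha_j$. If $\sum_j\alpha_j^2\le C$ and $\max_j\alpha_j\to0$, then $\E_{n,\beta}e^{iY}-\exp(-\frac12\Var_{n,\beta}Y)\to0$.
\end{lemma}

\begin{proof}
Enlarge $R$ so that it is also a range for the $Y_j$, and write $\E=\E_{n,\beta}$. For $J\subset\Lambda$ let $\cL^J$ be the part of $\cL_\beta$ which differentiates the spins in $J$. The integrated Bochner formula on $M^J$ reads
\[
\E(\cL^J\phi)^2=\sum_{i,j\in J}\E|\nabla_i\nabla_j\phi|^2+O\Big(\sum_{j\in J}\E|\nabla_j\phi|^2\Big).
\]
Let $\phi$ solve $\cL_\beta\phi=Y$. The Poincar\'e inequality bounds $\E Y^2$ and $\E|\nabla\phi|^2$, and then the formula with $J=\Lambda$ bounds $\sum_{i,j}\E|\nabla_i\nabla_j\phi|^2$. Averaging the formula with $J=\cC$ by means of \eqref{corridor}, we find a corridor with $\E(\cL^\cC\phi)^2\le C/\ell$. Since $\E(\cL^{\Lambda\setminus\cC}\phi\mid x_\cC)=0$, this gives
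\[
\E\big(\E(Y\mid x_\cC)^2\big)\le C/\ell .
\]

Given $x_\cC$, the variable $Y':=Y-\E(Y\mid x_\cC)$ is a sum of independent centered variables, one for each block. They are bounded by $2\alpha_D$, where $\alpha_D$ is the sum of the $\alpha_j$ over the sites within distance $R$ of $D$. For fixed $\ell$, the sum $\sum_D\alpha_D^2$ is bounded and $\max_D\alpha_D\to0$. A Taylor expansion therefore gives $\E(e^{iY'}\mid x_\cC)=e^{-\Sigma/2}+o(1)$ uniformly, where $\Sigma:=\Var(Y\mid x_\cC)$. The function $\Sigma$ is a sum of block terms, and $|\nabla\Sigma|^2\le C_\ell\sum_D\alpha_D^4\to0$. Hence $\Var\Sigma\to0$, while $\E\Sigma=\Var Y+O(1/\ell)$. The difference in the statement thus has upper limit at most $C/\sqrt\ell$ in absolute value, and $\ell$ is arbitrary.
\end{proof}

\section{Proof of Main Results}\label{sec:main}

We fix three smooth cutoffs with values in $[0,1]$. The function $\kappa$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The function $\vartheta$ is supported in $(-1,1)$ and satisfies $\sum_{k\in\Z}\vartheta(\cdot-k)^2=1$, so that $\int\vartheta^2=1$. Finally $\zeta$ is a function of $G/n$ which is $0$ for $G\le\frac32\e n$ and $1$ for $G\ge2\e n$. Note that $|\nabla\zeta|\le C/\sqrt n$.

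\begin{proof}[Proof of Theorem \ref{T1}]
We first show that
\begin{equation}\label{defective}
\Ent_{P_n}(F^2)\le C\|F\|_*^2,
\end{equation}
and then apply Lemma \ref{lem:ent}(3). Put
\[
\omega:=\zeta\,\kappa\big(4(\hat\beta-\beta)/\delta\big),\qquad\chi_*:=\cos\frac{\pi\omega}2,\qquad\chi_k:=\vartheta(\xi-k)\sin\frac{\pi\omega}2\quad(k\in\Z).
\]
These functions are as in Lemma \ref{lem:ent}(2), and by \eqref{xi} the sum of their squared gradients is bounded. Only indices $|k|\le\delta\sqrt n$ occur.

Where $\chi_*\ne0$, either $G<2\e n$ or $|\hat\beta-\beta|>\delta/4$. Lemmas \ref{lem:hardy} and \ref{lem:temp}, followed by Lemma \ref{lem:rough}, therefore give
\begin{equation}\label{star}
\E_n\big(\chi_*^2F^2n^2/G\big)\le C\|F\|_*^2,\qquad\Ent_{P_n}(\chi_*^2F^2)\le C\|F\|_*^2 .
\end{equation}

Now let $F_k:=\chi_kF$ and $b:=\beta+k/\sqrt n$. In the coordinates of Proposition \ref{prop:rep}, the function $F_k(x)\vartheta(t)$, extended by zero, is smooth on $\Omega$. By \eqref{rep}, near its support $P_n\otimes dt=e^{-\psi}P_{n,b}$, where
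\[
\psi=\log q(b)+\int_0^t\big(\xi(\Phi_sx)-k\big)ds .
\]
On the support $|\xi(x)-k|\le1$ and $|t|\le1$. Hence $|\nabla\psi|\le C$, and by Lemmas \ref{lem:var} and \ref{lem:q}
\[
\psi\le\log q(\beta)-\big(\Psi(b)-\Psi(\beta)\big)+C\le C-ck^2 .
\]
The entropy of $F_k^2\vartheta^2$ for $P_n\otimes dt$ is $\Ent_{P_n}(F_k^2)+\E_nF_k^2\int\vartheta^2\log\vartheta^2$. So Assumption 2 and Lemma \ref{lem:ent}(1) yield
\begin{equation}\label{piece}
\Ent_{P_n}(F_k^2)+ck^2\,\E_nF_k^2\le C\|F_k\|_*^2 .
\end{equation}
Summing \eqref{star} and \eqref{piece} with Lemma \ref{lem:ent}(2) proves \eqref{defective}. For $F=1$ the same estimates give $\E_n\chi_*^2\le C/n$ and $\sum_kk^2\E_n\chi_k^2\le C$. Together with Lemma \ref{lem:hardy} this shows
\begin{equation}\label{tight}
P_n(S\setminus\Gamma_T)\le CT^{-2}+C/n\qquad(T\ge2).
\end{equation}

It remains to bound $\cE(g)$ from below for $g$ satisfying \eqref{twovalued} with $\pi=P_n$. By \eqref{tight} we can fix $T_0\ge2$ with $P_n(S\setminus\Gamma_{T_0})\le c_1/2$. For $T\ge T_0$ and $n\ge n_0(T)$ define a smooth function on $\Omega$ by
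\[
f(\Phi_tx):=g(x)\,\zeta(x)\,\kappa(\xi(x)/T)\,\kappa(t/T),
\]
and $f:=0$ elsewhere. The Poincar\'e inequality gives $\Var_{n,\beta}V\le Cn$, so $q(\beta)\ge c$ by Lemma \ref{lem:q}. Integrating \eqref{rep} over $(\Gamma_{T_0}\cap\{g=\pm1\})\times[-1,1]$, we get $P_{n,\beta}(f=\pm1)\ge c$ with $c$ independent of $T$. On the support of $f$ the density in \eqref{rep}, with $k=0$, is at most $e^{CT^2}$. The derivatives of the cutoffs are uniformly $O(T^{-1}+n^{-1/2})$. The Poincar\'e inequality for $P_{n,\beta}$ thus gives
\[
c\le\Var_{n,\beta}f\le Ce^{CT^2}\cE(g)+C\big(T^{-2}+n^{-1}\big).
\]
Fixing $T$ large, we obtain $\cE(g)\ge c_2>0$. Lemma \ref{lem:ent}(3) completes the proof.
\end{proof}

The converse uses the same representation, with the roles of the ensembles exchanged.

\begin{proof}[Proof of Theorem \ref{T2}]
For $|b-\beta|\le\delta$ we have $|\E_{n,b}V-an|\le Kn|b-\beta|$. So the hypotheses persist, with slightly worse constants, if $an$ is replaced by $\E_{n,b}V$ for $b$ in a small fixed neighborhood of $\beta$. This is a regular level for a dense set of $b$, and \eqref{LSI} passes to limits in $b$. It therefore suffices to treat $\nu:=P_{n,\beta}$ when $an$ is regular.

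We mark the objects belonging to another regular level $a'n$ by a prime. By the two bounds on $\Var_{n,b}V$, there is a small $\eta\in(0,\delta/3)$ such that $|a'-a|\le3\eta$ implies
\begin{equation}\label{betas}
c|a'-a|\le|\beta'-\beta|\le C|a'-a|\le\delta .
\end{equation}
The results of Sections \ref{sec:rep} and \ref{sec:aux}, other than Lemma \ref{lem:clt}, apply to all these levels with a common $\e$ and common constants.

\emph{Step 1.} We claim that
\begin{equation}\label{formnu}
\int F^2\Big(\bar V^2+\frac{(\cL_\beta V)^2}n+n\one_{\{G\le2\e n\}}\Big)d\nu\le C\int(|\nabla F|^2+F^2)\,d\nu .
\end{equation}
For any smooth vector field $w$, integration by parts gives
\begin{equation}\label{lyapnu}
\int F^2\big(\dv w-\beta\langle w,\nabla V\rangle-|w|^2\big)d\nu\le\int|\nabla F|^2d\nu .
\end{equation}
For $w=s(\cL_\beta V)\nabla V/n$ with a small $s>0$, the bracket is at least $c(\cL_\beta V)^2/n-C$. This handles the middle term of \eqref{formnu}.

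On $\{|V-an|\ge\eta n\}$ the other two terms are at most $Cn$. Take $u$ from Lemma \ref{lem:block} with $b=\beta$. By convexity and $\Psi''\le Kn$, we have $|\Psi_x'(\beta)|\le Knh+Cn/(\ell h)$ for $0<h\le\delta$. This is at most $\eta n/4$ for suitable fixed $h$ and $\ell$. Hence $\pm(\dv u-\beta\langle u,\nabla V\rangle)\ge\eta n/4$ wherever $\pm(V-an)\ge\eta n/2$. Applying \eqref{lyapnu} with $w=\pm su$, and with $F$ multiplied by a cutoff in $V/n$, bounds the contribution of this region.

On $\{|V-an|\le\eta n\}$ the critical points of $V$ form a null set, because $B\ne0$ at each of them. By the co-area formula and Sard's theorem, $\nu$ is on this region a mixture of the measures $P_n'$. The contribution of $\{G\le2\e n\}$ is then bounded by Lemma \ref{lem:hardy}. On $\{G\ge2\e n\}$, at the level $a'n$, \eqref{betas} and \eqref{xi} give
\[
|\bar V|\le C|\xi-\xi'|\le C\big(1+|\cL_\beta V|/\sqrt n+|\zeta\xi'|\big).
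\]
The function $\zeta\xi'$ has bounded gradient, and by Lemma \ref{lem:q} it is bounded on a set of $P_n'$-measure at least $c$. Herbst's argument \cite[Proposition 5.4.1]{BGL} yields $\int e^{c(\zeta\xi')^2}dP_n'\le C$. By the entropy inequality and $\LSI(K)$,
\[
\int F^2(\zeta\xi')^2dP_n'\le C\int(|\nabla F|^2+F^2)\,dP_n'.
\]
Integrating over the levels proves \eqref{formnu}.

\emph{Step 2.} We show that $\Ent_\nu(F^2)\le C\int(|\nabla F|^2+F^2)d\nu$. This time put
\[
\omega:=\zeta\,\kappa\Big(\frac{V-an}{\eta n}\Big),\qquad F_*:=F\cos\frac{\pi\omega}2,\qquad F_k:=F\,\vartheta(\bar V-k)\sin\frac{\pi\omega}2 .
\]
The normalized volume of $\Omega$ satisfies $\LSI(C)$ by tensorization. So Lemma \ref{lem:ent}(1) gives
\[
\Ent_\nu(F_*^2)\le C\int(|\nabla F_*|^2+nF_*^2)\,d\nu .
\]
If $F_k\ne0$, choose a regular level with $|\sqrt n(a'-a)-k|\le1$. By Proposition \ref{prop:rep}(3), $F_k$ is supported in the image of $S_\e'\times(-3,3)$. Lemma \ref{lem:q}, the variance bound and \eqref{betas} give
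\[
q'(\beta)\ge q'(\beta')e^{-Kn(\beta-\beta')^2/2}\ge e^{-C(1+k^2)}.
\]
The product $\pi$ of $P_n'$ and the uniform law on $[-3,3]$ satisfies $\LSI(C)$. By \eqref{rep}, near the support of $F_k$ we have $\nu=e^{-\psi}\pi$ with $\psi=-\log(6q'(\beta))-\int_0^t\xi(\Phi_sx)ds$. On the support, $\psi$ and $|\nabla\psi|^2$ are at most $C(1+\bar V^2+\xi^2)$. So Lemma \ref{lem:ent}(1) and \eqref{xi} give
\[
\Ent_\nu(F_k^2)\le C\int\Big(|\nabla F_k|^2+\Big(1+\bar V^2+\frac{(\cL_\beta V)^2}n\Big)F_k^2\Big)d\nu .
\]
Where $F_*\ne0$, either $G\le2\e n$ or $\bar V^2\ge\eta^2n$. Lemma \ref{lem:ent}(2) and \eqref{formnu} now complete this step.

\emph{Step 3.} Let $g$ satisfy \eqref{twovalued} with $\pi=\nu$. By the variance bound and Proposition \ref{prop:rep}(3), we can fix $\tau$ and $T_0$ such that the image of $\Gamma_{T_0}\times[-\tau,\tau]$ has $\nu$-measure at least $1-c_1/2$. For $T\ge T_0$ define on $S\times[-\tau,\tau]$
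\[
f(x,t):=g(\Phi_tx)\,\zeta(x)\,\kappa(\xi(x)/T).
\]
By \eqref{rep} and Lemma \ref{lem:q}, $f$ takes each of the values $\pm1$ on a set of $P_n\otimes dt$-measure at least $c$, with $c$ independent of $T$. On the support of $f$, the density in \eqref{rep} is bounded below in terms of $T$. The Poincar\'e inequality for the product of $P_n$ and the uniform law on $[-\tau,\tau]$ gives
\[
c\le C_T\int|\nabla g|^2d\nu+C\big(T^{-2}+n^{-1}\big).
\]
Fix $T$ large and apply Lemma \ref{lem:ent}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The gradients of $A$ and $\bar V$ are bounded, and hence so is their covariance matrix under $P_{n,\beta}$. It suffices to consider subsequences along which this matrix converges. By Lemma \ref{lem:clt}, the law of $(A,\bar V)$ under $P_{n,\beta}$ then tends to a centered Gaussian law. Its second component has variance $v>0$ by Lemma \ref{lem:var}, and $\sigma^2:=\lim\sigma_n^2$ is the conditional variance of its first component given the second.

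Fix $s\in\R$, let $\tau$ be small and put $T:=\tau^{-3/4}$. On $\Gamma_T\times[-\tau,\tau]$ the exponential in \eqref{rep}, with $k=0$, is $1+O(\tau^{1/4})$, and $A(\Phi_tx)=A(x)+O(\tau)$. Using Proposition \ref{prop:rep}(3), \eqref{tight} and $q(\beta)\le C$, we obtain
\[
\limsup_{n\to\infty}\Big|q(\beta)\,\E_ne^{isA}-\frac1{2\tau}\E_{n,\beta}\big(e^{isA}\one_{\{|\bar V|\le\tau\}}\big)\Big|\le C_s\tau^{1/4}.
\]
Letting $n\to\infty$ and then $\tau\to0$ shows that $q(\beta)\E_ne^{isA}\to(2\pi v)^{-1/2}e^{-s^2\sigma^2/2}$. Dividing by the case $s=0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We begin with Assumption 2, for any $N\ge2$. A constant configuration has $V=-dn$, and an alternating one has $V\ge dn-Cn/L$. Integrating over products of small balls around these two gives $\Psi(b)\ge c|b|n-Cn$. Since $\Psi(\beta)\le\Psi(0)\le Cn$, the parameter $\beta$ is bounded.

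For $d=1$ the Dobrushin--Shlosman condition holds uniformly for bounded $b$. Thus the Gibbs measures on intervals satisfy a uniform logarithmic Sobolev inequality \cite{SZ}, and closing the interval to a ring is a bounded perturbation. For general $d$, the measures $P_{n,b}$ satisfy a uniform inequality for $b$ in any compact subset of $\{4d|b|<N\}$, by \cite[Theorem 1]{BB}. The proof of the variance bound in Lemma \ref{lem:var} needs only $\sup|\nabla_jV|\ge c$, which is clear here. As $\E_{n,0}V=0$, it follows that $|\beta|\le C|a|$ for small $a$. So Assumption 2 holds in the stated cases.

\emph{Proof of (1).} Let $x\in S$ and $c_{ij}:=\langle x_i,x_j\rangle$. For a tangent vector $v=(v_j)$,
\[
B(v,v)=\sum_{\text{edges}}\big(c_{ij}(|v_i|^2+|v_j|^2)-2\langle v_i,v_j\rangle\big).
\]
Let $\gamma_j$ be independent standard Gaussian vectors in $\R^N$. For $s=\pm1$ and $2\ell<L$ put
\[
Y_j:=\ell^{-d/2}\sum_{k\in\{1,\dots,\ell\}^d}s^{k_1+\dots+k_d}\gamma_{j+k},\qquad v_j:=Y_j-\langle Y_j,x_j\rangle x_j .
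\]
Then $\E|v_j|^2=N-1$, and $\E\langle v_i,v_j\rangle=s(1-1/\ell)(N-2+c_{ij}^2)$ for neighbors $i,j$. The covariance operator of $v$ has norm at most $\ell^d$. Therefore
\[
\ell^d\tr(-sB)_+\ge-s\,\E B(v,v)\ge2\sum_{\text{edges}}(1-sc_{ij})(N-2-sc_{ij})-\frac{Cn}\ell .
\]
For $N\ge3$ each summand is at least $(1-sc_{ij})^2$. The average of the $c_{ij}$ is $-a/d$, so the sum is at least $dn(1-a_1/d)^2$. Fixing $\ell$ large, we get $\tr B_\pm\ge cn$ on all of $S$. Hence there are no traps, and Theorem \ref{T1} applies.

\emph{Proof of (2).} We write the spins as angles, and first let $a<0$. Let $\alpha$ be the largest multiple of $2\pi/L$ strictly below $\arccos(-a/d)$. It stays in a compact subset of $(0,\pi/2)$. The twisted state $z_j:=\alpha(j_1+\dots+j_d)$ satisfies
\[
0<h:=an-V(z)\le Cn/L .
\]
Let $E\subset\R^{dn}$ be the $(n-1)$-dimensional space of discrete gradients $\eta=(\eta_e)$ of functions $\varphi\in\R^\Lambda$, indexed by the positively oriented edges. Fix a small $r>0$. The map $(\varphi_0\bmod2\pi,\eta)\mapsto z+\varphi$ is a diffeomorphism with constant Jacobian from $\mathbb S^1\times\{\eta\in E:\|\eta\|_{\max}<r\}$ onto an open set $O\subset\Omega$. Since $\sum_e\eta_e=0$, we have on $O$
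\[
V=V(z)+Q(\eta),\qquad Q(\eta):=\sum_eJ(\eta_e),\qquad J(t):=\cos\alpha-\cos(\alpha+t)-t\sin\alpha .
\]
Here $J(0)=J'(0)=0$ and $J''\ge c$ on $[-r,r]$. Modify $J$ outside $[-r,r]$ so that $c\le J''\le C$ on $\R$, and let $\mathcal K:=\{\eta\in E:Q(\eta)\le h\}$. This convex body is invariant under lattice translations. The only invariant element of $E$ is $0$, so $0$ is its barycenter.

Fix an edge $e$ and put $\mathcal K_0:=\mathcal K\cap\{\eta_e\le0\}$ and $\mathcal K_1:=\mathcal K\cap\{\eta_e\ge r/4\}$. By Gr\"unbaum's theorem \cite{Gru}, a half-space through the barycenter contains more than a third of the volume, so $|\mathcal K_0|\ge|\mathcal K|/3$. Suppose that $\mathcal K_1\ne\emptyset$, which forces $h\ge c$. By uniform convexity, every $y\in(\mathcal K_0+\mathcal K_1)/2$ satisfies $Q(y)\le h-c$. Since $|y|^2\le Ch$, we also have $Q(ty)\le Q(y)+C(t-1)h$ for $1\le t\le2$. Hence $(1+c'/h)y\in\mathcal K$, and the Brunn--Minkowski inequality gives
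\[
\sqrt{|\mathcal K_0||\mathcal K_1|}\le(1+c'/h)^{-(n-1)}|\mathcal K|\le e^{-cL}|\mathcal K| .
\]
In any case, then, $|\mathcal K_1|\le Ce^{-cL}|\mathcal K|$. At least half of the cone over $\partial\mathcal K\cap\{\eta_e\ge r/2\}$ lies in $\mathcal K_1$. So this subset of $\partial\mathcal K$ has normalized cone measure at most $Ce^{-cL}$. The same holds for $-\eta_e$.

Let $\pi$ be the probability measure on $\partial\mathcal K$ whose density with respect to surface measure is proportional to $1/|\nabla Q|$. The cone measure is proportional to $\langle\eta,\nabla Q\rangle\,d\pi$, and $ch\le\langle\eta,\nabla Q\rangle\le Ch$ on $\partial\mathcal K$. Therefore
\[
\pi\big(\|\eta\|_{\max}\ge r/2\big)\le Cne^{-cL}.
\]
By the co-area formula, the law of $\eta$ under $P_n(\,\cdot\mid O)$ is $\pi(\,\cdot\mid\|\eta\|_{\max}<r)$. Let $F:=\prod_e\kappa(2\eta_e/r)$ on $O$ and $F:=0$ elsewhere. Then $|\nabla F|^2\le Cn$, and $F=1$ where $\|\eta\|_{\max}\le r/2$. It follows that
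\[
\cE(F)\le Cn^2e^{-cL}\,\E_nF^2 .
\]
Changing the sign of all angles preserves $P_n$ and, for small $r$, maps $O$ to a disjoint set. Thus $P_n(O)\le1/2$ and $\Var_nF\ge\frac12\E_nF^2>0$. As $n=L^d$, this proves the claim for $a<0$.

For $a>0$ we apply the same argument to $-V$ at the level $-an$. We take for $\alpha$ the smallest multiple of $2\pi/L$ strictly above $\arccos(-a/d)\in(\pi/2,\pi)$, and reverse the signs in the definitions of $h$ and $J$.
\end{proof}

\end{document}
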